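# Reconstructing Most of Every Dataset from a Short Hint under Individual Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) lets a data curator choose a mechanism after looking at the data. Protivash et al. modeled this look as a *hint* and showed that the hint can always be leaked. This leaves open a natural repair, which is to keep the hint short.

We show that the repair fails for very short hints. Consider datasets of $n$ individually indexed records from a domain of size $q$, protected by IDP with group size $k\le n/100$. A hint of $2k\log q+O(k+\log\log(nq))$ bits allows a deterministic release of 99% of the records of *every* dataset at privacy loss $\epsilon=0$. For $\epsilon\le1$, at least $2k\log q-O(k)$ bits are necessary. For ordinary IDP and binary records, $O(\log\log n)$ bits suffice, whereas exact reconstruction needs about $\log n$.

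More generally, suppose that an $\epsilon_0$-differentially private mechanism solves a task with probability at least $1/2$ on each dataset. Then the task can be solved without failure, at $\epsilon=0$, with a hint of $2k\epsilon_0\log e+O(\log k+\log\log(nq))$ bits. For some tasks the second term is optimal up to a constant factor. The main tool is a covering theorem for Hamming space. Our constructions are asymptotic existence results and are not claimed to be computationally efficient.

## 1 Introduction

An agency that publishes statistics rarely designs its release without seeing the data. It may inspect a few totals, check whether a query is stable, or choose among several prepared methods. Differential privacy [7] treats these decisions as part of the mechanism and charges for them. Some relaxations of it do not.

One such relaxation is *individual differential privacy* (IDP) [20]. The chosen mechanism only has to behave similarly on the collected dataset and on datasets that differ from it in one record. Group IDP replaces one record by $k$ records. Protivash et al. [18] showed that the mechanisms recommended for these definitions allow reconstruction at arbitrarily small privacy cost.

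To explain the failure, they introduced a *hint function*, which describes what the curator may learn before choosing a mechanism. They proved that the hint can always be released [18, Section 5.2]. An empty hint gives differential privacy, while the hint implicit in IDP determines the dataset.

The cases between these extremes matter most for a repair. A curator who chooses among $c$ mechanisms, all fixed in advance, uses only $\log c$ bits about the data. One might hope that, at $\epsilon=0$, little else can escape. Error-correcting codes show that this hope fails once the hint has about $\log n$ bits (Example 2.2). That still leaves room for a repair with shorter hints.

In this paper, we show that exponentially shorter hints already allow almost all of the data to be published. Throughout, datasets have $n$ indexed records from a finite domain of size $q$. Our contributions are as follows.

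- **Reconstruction from a short hint.** For $n\ge100k$, a hint as long as $2k$ records, plus $O(k+\log\log(nq))$ bits, allows 99% of the records of every dataset to be released at $\epsilon=0$. The hint and the mechanisms are deterministic, and no distribution on the data is assumed (Theorem 3.7).
- **A matching lower bound.** For $n\ge100k$ and $\epsilon\le1$, this length is optimal up to an additive $O(k+\log\log(nq))$ bits (Corollary 4.3).
- **A conversion for all tasks.** A purely differentially private mechanism that succeeds with constant probability on each dataset can be replaced by a release that always succeeds and has IDP loss zero. The hint pays for the original privacy budget, plus $O(\log k+\log\log(nq))$ bits (Theorem 3.6). Some tasks need an overhead of this order (Theorem 5.2).
- **A covering theorem.** If a random subset of Hamming space contains each point with probability at least $p$, the classical argument [13] covers the space with about $(n\ln q)/p$ of its values. We show that if different values may be used on different connected components, at any fixed scale, then $n$ can be replaced by a power of $\log n$ (Theorem 3.4).

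Section 2 gives notation. Section 3, the main part of the paper, presents the construction. Section 4 gives lower bounds for reconstruction, and Section 5 considers arbitrary tasks. We discuss related work in Section 6 and conclude in Section 7. All proofs are in the appendices.

## 2 Background and Notation

A dataset is a tuple $x\in\mathcal X^n$, where $x_i$ is the record of individual $i$. We assume $n\ge2$, $|\mathcal X|=q\ge2$ and $1\le k\le n$. The distance $d(x,y)$ is the number of records in which $x$ and $y$ differ. We write $\log$ for the base-2 logarithm.

For an integer $s\ge1$, an *$s$-path* is a sequence of datasets in which consecutive datasets are within distance $s$. The *$s$-components* of a set are its maximal subsets connected by $s$-paths within the set. Distinct $s$-components are more than $s$ apart. Diameters are always measured with $d$.

### 2.1 Differential Privacy and Tasks

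A mechanism $A$ is $\epsilon_0$-differentially private ($\epsilon_0$-DP) if
$$\Pr[A(x)\in S]\le e^{\epsilon_0 d(x,y)}\Pr[A(y)\in S]$$
for all datasets $x,y$ and all sets $S$ of outputs.

A *task* $R$ assigns to each dataset $x$ a nonempty set $R(x)$ of *valid* answers, taken from a common finite set. In reconstruction, for example, the valid answers are the datasets close to $x$.

### 2.2 Group IDP with a Hint

We use the framework of [18], specialized to Group IDP and to hints with finitely many values.

**Definition 2.1 (Scheme).** An *$(\epsilon,k)$-scheme of size $c$* consists of a hint function $h:\mathcal X^n\to\{1,\dots,c\}$ and mechanisms $M_1,\dots,M_c$. Whenever $h(x)=j$ and $d(x,y)\le k$, they must satisfy
$$e^{-\epsilon}\Pr[M_j(y)\in S]\le\Pr[M_j(x)\in S]\le e^{\epsilon}\Pr[M_j(y)\in S]$$
for all $S$. On dataset $x$, the scheme releases $M_{h(x)}(x)$. Its *hint length* is $\log c$.

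Postprocessing preserves this definition, even if it depends on $j$. We therefore treat an attacker's computation as part of the mechanisms.

Two datasets within distance $2k$ are both within distance $k$ of some third dataset. Hence
$$h(x)=h(x')=j,\quad d(x,x')\le2k\quad\Longrightarrow\quad\Pr[M_j(x)\in S]\le e^{2\epsilon}\Pr[M_j(x')\in S].\tag{1}$$

**Example 2.2.** Let $\mathcal X=\{0,1\}$, $k=1$ and $n=2^b-1$. Let $h(x)$ be the bitwise XOR of the indices $i$ with $x_i=1$. This is the syndrome of the Hamming code [14]. Distinct datasets with the same hint are at distance at least 3. If $M_j$ outputs the nearest dataset with hint $j$, we get a $(0,1)$-scheme that releases every dataset exactly. Its hint length is $\log(n+1)$.

## 3 Reconstruction from a Short Hint

We first describe the sets of datasets that can share a hint value (Section 3.1). We then obtain a random set of this kind from any DP mechanism (Section 3.2). The main step combines such sets so that no dataset is missed (Section 3.3). Section 3.4 applies the result to reconstruction.

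### 3.1 Safe Sets

**Definition 3.1 (Safe set).** A set $G\subseteq\mathcal X^n$ is *safe* for a task if, for each $2k$-component of $G$, some answer is valid for all datasets in that component.

**Lemma 3.2.** *If $\mathcal X^n$ can be partitioned into $c$ safe sets, then some deterministic $(0,k)$-scheme of size $c$ always releases a valid answer. Conversely, suppose an $(\epsilon,k)$-scheme with $\epsilon<\infty$ releases a valid answer with probability 1 on every dataset. Then each set $h^{-1}(j)$ is safe.*

Different components may receive different answers. The hint names only the safe set, but the release can name the component. This is how the release can reveal more than the hint.

Each mechanism in the first part of the lemma evaluates a query whose $k$-local sensitivity is zero wherever that mechanism is chosen. Thus the $k$-Laplace mechanism recommended for Group IDP [20] would also answer the chosen query without noise.

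### 3.2 Finding One Safe Set

**Lemma 3.3.** *Suppose an $\epsilon_0$-DP mechanism gives a valid answer with probability at least $\beta$ on every dataset. Then there is a random safe set $G$ with $\Pr[x\in G]\ge\beta e^{-2k\epsilon_0}$ for every $x$.*

The proof runs the mechanism on all datasets at once, using shared exponential clocks. It keeps the datasets on which a valid answer wins by a sufficient margin. This technique is standard in rounding and graph decomposition [11, 15].

### 3.3 Covering Every Dataset

Let $p$ be the probability guaranteed by Lemma 3.3. About $(n\ln q)/p$ independent copies of $G$ cover all datasets. However, naming a copy takes at least $\log n$ bits, which is no improvement on Example 2.2. The following theorem lets many copies share a hint value, which we now call a color.

**Theorem 3.4 (Covering theorem).** *Let $\mathcal G$ be a family of subsets of $\mathcal X^n$. Suppose that a random $G\in\mathcal G$ satisfies $\Pr[x\in G]\ge p>0$ for all $x$. For every integer $s\ge1$, the space $\mathcal X^n$ can be colored with*
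$$O\!\left(\frac{s^2(\log n)^7\log(nq)}{p}\right)$$
*colors so that every $s$-component of every color class is contained in a member of $\mathcal G$. The implied constant is absolute.*

The coloring is built in $O(\log n)$ rounds. Each round halves the diameter bound on the uncolored components.

**Lemma 3.5 (One round).** *Under the assumptions of Theorem 3.4, let $V\subseteq\mathcal X^n$ have diameter at most $\Delta$, where $1\le\Delta\le n$. A subset of $V$ can be colored with $O(s^2(\log n)^6\log(nq)/p)$ colors so that:*

1. *every $s$-component of a color class is contained in a member of $\mathcal G$;*
2. *every $s$-component of the uncolored part of $V$ has diameter at most $\Delta/2$.*

A round uses random *masks*. A mask is a pair of sparse sets $B\subseteq B^+$ such that every dataset within distance $s$ of $B$ lies in $B^+$. Each copy of $G$ is used only inside its own mask. Algorithm 1 shows the procedure. The mask distribution and the parameters $N$ and $c$ are given in Appendix A.

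> **Algorithm 1: One round of coloring $V$.**
>
> For $\theta=1,\dots,N$:
>
> 1. Independently draw a copy $G_\theta$ of $G$, a mask $(B_\theta,B_\theta^+)$ and a uniform color $j_\theta\in\{1,\dots,c\}$.
> 2. Call $x$ *blocked* if $x\in B_{\theta'}^+$ for some $\theta'<\theta$ with $j_{\theta'}=j_\theta$.
> 3. *Claim* every unblocked $x\in V\cap G_\theta\cap B_\theta$. If such an $x$ is uncolored, give it color $j_\theta$.

Blocking keeps copies with the same color apart, which gives the first property. For the second, we show that every long path contains a claimed dataset.

The difficulty is that a path chosen after the masks are drawn might stay where all colors are blocked. We therefore extract from each long path a binary tree of well-separated datasets. Such trees have few possible shapes. At every node of the tree, only a few masks can contain many of the datasets below that node. Summing over the nodes bounds the total amount of blocking.

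### 3.4 Reconstructing the Dataset

From now on, let
$$\kappa=Ck^2(\log n)^7\log(nq),$$
where the absolute constant $C$ is chosen so that Theorem 3.4 with $s=2k$ uses at most $\kappa/p$ colors. Note that $\log\kappa=O(\log k+\log\log(nq))$.

**Theorem 3.6.** *Suppose an $\epsilon_0$-DP mechanism gives a valid answer with probability at least $\beta>0$ on every dataset. Then some deterministic $(0,k)$-scheme of size at most $\kappa e^{2k\epsilon_0}/\beta$ gives a valid answer on every dataset.*

The set of valid answers is unchanged, so the conversion loses no accuracy. Applying it to randomized response [22] gives our reconstruction result.

**Theorem 3.7.** *Let $1/q\le\gamma<1$, with $\gamma n$ an integer. There is a deterministic $(0,k)$-scheme of size at most*
$$2\kappa\left(\frac{\gamma(q-1)}{1-\gamma}\right)^{2k}$$
*whose release, on every dataset $x$, agrees with $x$ in at least $\gamma n$ records.*

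**Example 3.8.** Let each record be a single confidential bit, and take $k=1$ and $n\ge100$. A hint of $8\log\log n+O(1)$ bits allows the curator to publish a table that is correct for 99% of the individuals, whatever their bits are. IDP assigns this release a privacy loss of zero.

## 4 Lower Bounds for Reconstruction

We now show that these hints cannot be much shorter. The two arguments adapt the Singleton and sphere-packing bounds of coding theory [14]. They allow randomized mechanisms and positive $\epsilon$, and they require success only on a uniformly random dataset.

**Lemma 4.1.** *Let $2k\le\gamma n\le n$. Suppose an $(\epsilon,k)$-scheme of size $c$ outputs a dataset that agrees with a uniformly random input in at least $\gamma n$ records, with probability at least $\beta$. Then*
$$c\ge\beta e^{-2\epsilon}\big((\gamma-2k/n)\,q\big)^{2k}.$$

**Lemma 4.2.** *Let $r\ge0$ be an integer with $2r+k\le n$. Suppose an $(\epsilon,k)$-scheme of size $c$ outputs a dataset within distance $r$ of a uniformly random input, with probability at least $\beta$. Then*
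$$c\ge\beta e^{-\epsilon}\left(\frac{(q-1)(n-r)}{r+k}\right)^{k}.$$

With $r=0$, Lemma 4.2 shows that the hint in Example 2.2 is essentially optimal for exact reconstruction. For approximate reconstruction, we obtain the following bounds.

**Corollary 4.3.** *Fix $0\le\epsilon\le1$ and an integer $r$, and put $\gamma=1-r/n$. Let $b$ be the least hint length of an $(\epsilon,k)$-scheme that, on every dataset, recovers all but at most $r$ records with probability at least $1/2$.*

1. *If $\max\{4k/n,\,1/q\}\le\gamma\le0.995$, then*
$$2k\log(\gamma q)-O(k)\ \le\ b\ \le\ 2k\log(\gamma q)+O(k+\log\log(nq)).$$
2. *If $k\le r\le n/3$, then*
$$k\log(qn/r)-O(k)\ \le\ b\ \le\ 2k\log(qn/r)+O(\log k+\log\log(nq)).$$

*Both upper bounds are attained by deterministic schemes with $\epsilon=0$.*

For $n\ge100k$, the first part applies with $r=\lfloor n/100\rfloor$. Thus the threshold for recovering 99% of the dataset is the length of $2k$ records, up to the stated additive terms. By the second part, for binary records and $k=1$, recovering all but $n/\log n$ records takes $\Theta(\log\log n)$ bits.

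## 5 A General Study of Hint Length

The covering theorem also determines, up to $\log\kappa$ bits, the hint length needed to solve any task without failure. Define
$$p(R)=\min_\mu\ \max_{G\text{ safe for }R}\mu(G),$$
where $\mu$ ranges over probability distributions on $\mathcal X^n$.

**Theorem 5.1.** *For every task $R$ and every finite $\epsilon\ge0$, the least size $c(R)$ of an $(\epsilon,k)$-scheme that always gives a valid answer satisfies*
$$1/p(R)\le c(R)\le\kappa/p(R).$$
*In particular, suppose that for each distribution $\mu$, some $(0,k)$-scheme of size $c$ succeeds with probability at least $\beta>0$ on data drawn from $\mu$. Then a single deterministic $(0,k)$-scheme of size at most $\kappa c/\beta$ succeeds on every dataset.*

The factor $\kappa$ cannot be replaced by a constant. The next result embeds a standard set cover instance [21] in the neighborhood of one dataset.

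**Theorem 5.2.** *For all $n,q,k$, there is a task with the following properties. A $0$-DP mechanism solves it with probability $1/2$ on every dataset. However, for every finite $\epsilon$, an $(\epsilon,k)$-scheme that always solves it has size at least $\max\{k,\ \log(nq)-2\}$.*

For this task, the hint length is at least $\frac1{10}\log\kappa-O(1)$. Hence the overhead of $O(\log k+\log\log(nq))$ bits in Theorems 3.6 and 5.1 is optimal up to a constant factor.

## 6 Related Work

Reconstruction attacks go back to Dinur and Nissim [4], and the danger of calibrating noise to local sensitivity was identified by Nissim et al. [17]. The closest work to ours is that of Protivash et al. [18], who introduced the hint model. Their attack recovers the data exactly, but it makes the curator consult the data for a large number of queries. They do not study hints of bounded length. Our results concern what the definition permits under such a bound, using mechanisms designed for the purpose.

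Propose-test-release [6] can also publish a locally constant answer without noise. It tests for stability privately, whereas the hint here is computed exactly.

Hints are related to exactly published *invariants*. Gong and Meng [8] observed that invariants can eliminate neighboring datasets and make a privacy guarantee vacuous. Example 2.2 is a phenomenon of the same kind. Bailie et al. [1] give a formulation in which nothing beyond the invariants can be released at zero privacy loss. IDP has no such property.

Colorings whose components have small diameter are studied as network decompositions [12] and in coarse geometry. Dranishnikov and Sapir [5] used expansion to prove lower bounds for such colorings of the binary cube, and Lemma 4.2 is close to their argument. Mirzakhani and Vondrák [16] constructed Sperner labelings in which certain small neighborhoods see a bounded number of labels in any dimension. We are not aware of an earlier bound like Theorem 3.4 for arbitrary set families.

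Its proof borrows several ideas. Giving priority to earlier clusters is common in random decompositions [12]. Handling small leftover components separately is the shattering method [2, 3]. Extracting a binary tree from a path is used in percolation [19], and the masks are built from random projections in the spirit of [9].

## 7 Conclusion

We studied whether IDP can be repaired by limiting what the curator learns before choosing a mechanism. For a fixed finite domain and fixed group size, $O(\log\log n)$ bits already allow almost all of every dataset to be released at zero privacy loss. For general domains, we located the threshold for 99% reconstruction up to an additive $O(k+\log\log(nq))$ bits.

Our constants are large, so at realistic sizes a syndrome may be the shorter hint. We also do not know whether the schemes can be made efficient. Two quantitative questions remain: whether the $\log\log n$ term is needed for 99% reconstruction itself, and whether the factor of two in Corollary 4.3(2) can be closed.

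## A Proofs from Section 3

### Proof of Lemma 3.2

Let $h(x)$ be the index of the safe set containing $x$. For each $2k$-component $Q$ of $h^{-1}(j)$, choose an answer $\omega_Q$ that is valid throughout $Q$. Set $M_j(y)=\omega_Q$ whenever $y$ is within distance $k$ of $Q$. This is consistent because distinct components are more than $2k$ apart. Define $M_j$ arbitrarily elsewhere. If $h(x)=j$, then $M_j$ is constant within distance $k$ of $x$, and its value is valid for $x$.

Conversely, by (1), an answer that has positive probability on one dataset of a $2k$-component of $h^{-1}(j)$ has positive probability on all of them. It must therefore be valid for all of them. ∎

### Proof of Lemma 3.3

Let $w_\omega(x)$ be the probability that the mechanism outputs $\omega$ on $x$. Discard outputs that never occur. By differential privacy, all remaining probabilities are positive.

Put $\eta=2k\epsilon_0$ and draw independent exponential variables $E_\omega$ of rate 1. Say that $\omega$ *wins at* $x$ if
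$$e^\eta\frac{E_\omega}{w_\omega(x)}<\frac{E_{\omega'}}{w_{\omega'}(x)}\qquad\text{for all }\omega'\ne\omega.$$
At most one answer wins at $x$. Let $G$ be the set of datasets at which a valid answer wins.

Write $w=w_\omega(x)$. The left side above is exponential with rate $e^{-\eta}w$. The minimum of the right sides is independent of it and has rate $1-w$. So $\omega$ wins with probability
$$\frac{e^{-\eta}w}{e^{-\eta}w+1-w}\ge e^{-\eta}w.$$
Summing over valid answers gives $\Pr[x\in G]\ge\beta e^{-\eta}$.

Now suppose $d(x,y)\le2k$, that $\omega$ wins at $x$, and that $\omega'\ne\omega$ wins at $y$. Then
$$e^\eta\frac{E_\omega}{w_\omega(x)}<\frac{E_{\omega'}}{w_{\omega'}(x)}\le e^\eta\frac{E_{\omega'}}{w_{\omega'}(y)}<\frac{E_\omega}{w_\omega(y)}\le e^\eta\frac{E_\omega}{w_\omega(x)},$$
which is impossible. The winner is thus constant on each $2k$-component of $G$, so $G$ is safe. ∎

### Proof of Lemma 3.5

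**Parameters.** Set
$$m=\lceil\log(2n^3)\rceil,\qquad\lambda=4sm,\qquad\rho=16\lambda^2,$$
$$K=\lceil\log(2n(n+1)^m)\rceil,\qquad\Lambda=\ln(nq^2).$$
Let $t=2^\ell$, with $\ell\ge0$, be the largest power of two satisfying $3\rho(t-1)\le\Delta/2$. Then $t\le n$, and maximality gives $\Delta<12\rho t$. Finally, set
$$\Gamma=3\rho\Lambda(\ell+4)+2,\qquad N=\lceil16\Gamma t/p\rceil,\qquad c=\left\lceil\frac{2K(3N+\ell\Gamma t)}{t}\right\rceil.$$

We have $K=O((\log n)^2)$, $\ell\le\log n$ and $\Gamma=O(s^2(\log n)^3\log(nq))$. Therefore
$$c=O\big(K\Gamma(1/p+\ell)\big)=O\big(s^2(\log n)^6\log(nq)/p\big).$$
We show that Algorithm 1 succeeds with positive probability.

**Step 1: Long paths contain witnesses.** A *witness of level 0* is a single dataset. A *witness of level $i\ge1$* is a concatenation of two witnesses of level $i-1$ such that:

- its $2^i$ datasets are pairwise at distance at least $\rho$;
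- the first datasets of its two halves are within distance $3\rho2^i$.

The first dataset of a witness is its *root*.

Put $L_i=3\rho(2^i-1)$. We claim that an $s$-path from $x$ to a dataset at distance at least $L_i$ from $x$ contains a level-$i$ witness with root $x$, all of whose datasets are within $L_i+\rho$ of $x$.

This is clear for $i=0$. For $i\ge1$, stop the path at the first $y$ with $d(x,y)\ge L_i$. Since $s\le\rho$, the stopped path stays within $L_i+\rho\le3\rho2^i$ of $x$. Apply the claim for $i-1$ to the stopped path and to its reversal. This gives witnesses with roots $x$ and $y$, whose distance from each other is at least
$$L_i-2(L_{i-1}+\rho)=\rho.$$
Their concatenation proves the claim.

Since $L_\ell\le\Delta/2$, any $s$-component of diameter greater than $\Delta/2$ contains a level-$\ell$ witness.

**Step 2: Counting witnesses.** Let $\mathbf e(x)\in\{0,1\}^{n\times q}$ be the matrix with ones at the entries $(i,x_i)$. The *shape* of a witness with root $x$ is the sequence of differences $\mathbf e(y)-\mathbf e(x)$, as $y$ runs through the witness.

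For an integer $a$, the difference between two datasets at distance at most $a$ is described by $a$ triples (position, old value, new value), padded with triples that change nothing. So there are at most $e^{\Lambda a}$ such differences.

A shape is determined by the shapes of its halves and the difference of their roots. The number $W_i$ of level-$i$ shapes thus satisfies $W_0=1$ and $W_i\le W_{i-1}^2e^{3\rho\Lambda2^i}$. By induction,
$$W_i\le e^{3\rho\Lambda i2^i}\le e^{(\Gamma-2)2^i}\qquad(i\le\ell).\tag{2}$$
Also $|V|\le e^{\Lambda\Delta}\le e^{12\rho\Lambda t}$. A witness is determined by its root and its shape, so
$$\#\{\text{level-}\ell\text{ witnesses in }V\}\le|V|\,W_\ell\le e^{(\Gamma-2)t}.\tag{3}$$

**Step 3: The masks.** Draw independent uniform vectors $v_{i,\sigma}\in\{0,1\}^m$ for $i\le n$ and $\sigma\in\mathcal X$, and put
$$\phi(x)=\sum_{i=1}^nv_{i,x_i}\in\{0,\dots,n\}^m.$$
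Independently draw $u$ uniformly from $\{0,\dots,\lambda-1\}^m$. The *cell* of $x$ is $\lfloor(\phi(x)+u)/\lambda\rfloor$, computed coordinatewise. Call $x$ *interior* if every coordinate of $\phi(x)+u$, reduced modulo $\lambda$, lies in $\{s,\dots,\lambda-s-1\}$.

Declare each cell *active* independently with probability $1/t$. Let $B^+$ consist of the datasets in active cells, and let $B$ consist of the interior datasets in $B^+$.

Changing a record changes each coordinate of $\phi$ by at most 1. So every dataset within distance $s$ of an interior dataset has the same cell, and $(B,B^+)$ is a mask. Given $\phi$, each dataset is interior with probability at least $1-2sm/\lambda=1/2$.

Say that $\phi$ *separates* a witness if, for any two of its datasets, some coordinate of $\phi$ differs by at least $\lambda$. Its datasets then occupy distinct cells for every $u$. Because $\phi$ is linear in $\mathbf e(x)$, separation depends only on the shape of the witness.

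If $d(x,y)=a\ge\rho$, the coordinates of $\phi(x)-\phi(y)$ are independent copies of $\mathrm{Bin}(2a,1/2)-a$. Each value has probability at most $\binom{2a}{a}4^{-a}\le1/\sqrt a\le1/(4\lambda)$. So each coordinate has absolute value below $\lambda$ with probability at most $1/2$. A fixed shape of level at most $\ell$ therefore fails to be separated with probability at most
$$t^22^{-m}\le1/(2n).$$
This has two consequences.

*A mask is rarely heavy.* Call a mask *heavy* for a shape if some witness of that shape has more than $K$ datasets in $B^+$. Fix $u$ and a $\phi$ that separates the shape. The cells of a witness of this shape are determined by the value of $\phi$ at its root, which has at most $(n+1)^m$ possibilities. For each possibility, more than $K$ of these distinct cells are active with probability at most
$$\binom t{K+1}t^{-(K+1)}\le\frac1{(K+1)!}\le2^{-K}.$$
Hence, for every shape of level at most $\ell$,
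$$\Pr[\text{the mask is heavy}]\le\frac1{2n}+(n+1)^m2^{-K}\le\frac1n\le\frac1t.\tag{4}$$

*A mask often meets a large part of a witness.* Let $T'$ be a fixed subset of a level-$\ell$ witness, and let $Z\le t$ be the number of interior datasets in $T'$. Given $u$ and a separating $\phi$, the set $B$ meets $T'$ with probability $1-(1-1/t)^Z\ge Z/(2t)$. Moreover, $\mathbb E[Z\mid\phi]\ge|T'|/2$, and $\phi$ separates the witness with probability at least $1/2$. Thus
$$\Pr[B\cap T'\ne\emptyset]\ge\frac{|T'|}{8t}.\tag{5}$$

**Step 4: No witness is overloaded.** Let $H$ count how many of the $N$ masks are heavy for a fixed shape of level $i\le\ell$. By independence and (4), $\mathbb E[e^H]\le e^{2N/t}$. Markov's inequality gives
$$\Pr[H>\Gamma2^i+2N/t]\le e^{-\Gamma2^i}.$$
Let $\mathcal E$ be the event that $H\le\Gamma2^i+2N/t$ for every shape of every level $1\le i\le\ell$. By (2), $\mathcal E$ fails with probability at most $\sum_{i\ge1}e^{-2\cdot2^i}<1/4$.

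Assume $\mathcal E$, and take any level-$\ell$ witness $T$. For a given mask, start with $T$ as a single piece. Split a piece into its halves whenever its level is positive and the mask is heavy for its shape. Each final piece has at most $K$ datasets in $B^+$, and the number of final pieces is one more than the number of splits.

There are $2^{\ell-i}$ possible pieces of level $i$, and each is split for at most $\Gamma2^i+2N/t$ masks. Summing over the masks gives
$$\sum_{\theta=1}^N|T\cap B_\theta^+|\le K\Big(N+\sum_{i=1}^\ell2^{\ell-i}\big(\Gamma2^i+2N/t\big)\Big)\le K(3N+\ell\Gamma t)\le\frac{ct}2.\tag{6}$$

**Step 5: Every witness is hit.** In this step we do not condition on $\mathcal E$. Fix a level-$\ell$ witness $T\subseteq V$. For $0\le\theta\le N$, let $\mathcal F_\theta$ be the event that the first $\theta$ iterations claim no dataset of $T$ and that
$$\sum_{\theta'\le\theta}|T\cap B_{\theta'}^+|\le ct/2.$$
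These events are decreasing in $\theta$.

Condition on any outcome of the first $\theta-1$ iterations for which $\mathcal F_{\theta-1}$ holds. Among the $ct$ pairs $(x,j)$ with $x\in T$, at most half have $x\in B^+_{\theta'}$ for an earlier iteration $\theta'$ of color $j$.

Let $T'$ be the set of unblocked datasets in $T\cap G_\theta$. Since $j_\theta$ is uniform and independent of $G_\theta$, we have $\mathbb E|T'|\ge pt/2$. The new mask is independent of $T'$. By (5), iteration $\theta$ claims a dataset of $T$ with probability at least $p/16$. Therefore
$$\Pr[\mathcal F_N]\le(1-p/16)^N\le e^{-\Gamma t}.$$

By (3), the probability that $\mathcal F_N$ holds for some $T$ is at most $e^{-2t}<1/4$. So there is an outcome in which $\mathcal E$ holds and $\mathcal F_N$ fails for every $T$. By (6), in this outcome every level-$\ell$ witness in $V$ contains a claimed dataset. Claimed datasets are colored, so Step 1 gives the second property of the lemma.

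**Step 6: Components of a color class.** Suppose $d(x,y)\le s$, and suppose $x$ and $y$ received the same color in iterations $\theta'<\theta$, respectively. Then $x\in B_{\theta'}$, so $y\in B_{\theta'}^+$. Thus $y$ was blocked in iteration $\theta$, a contradiction.

All datasets in an $s$-component of a color class were therefore colored in a single iteration $\theta$, and they lie in $G_\theta$. This is the first property. ∎

### Proof of Theorem 3.4

Perform rounds $i=0,\dots,\lfloor\log n\rfloor$. Before round $i$, every $s$-component of the uncolored set has diameter at most $n/2^i$. Apply Lemma 3.5 separately to each such component, using one new palette for the whole round.

These components are more than $s$ apart, so sharing the palette does not join components of a color class. The lemma also gives the diameter bound for the next round.

After the last round, each uncolored $s$-component has diameter below 1 and is a single dataset. Since $p>0$, it lies in a member of $\mathcal G$. Give all these datasets one additional color. Adding the sizes of the $O(\log n)$ palettes gives the bound. ∎

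### Proof of Theorem 3.6

Apply Theorem 3.4 with $s=2k$ to the family of safe sets and the random set of Lemma 3.3. Each $2k$-component of a color class lies in a safe set. Being connected, it lies in a single $2k$-component of that set, so it has a common valid answer. The color classes are therefore safe, and Lemma 3.2 applies. ∎

### Proof of Theorem 3.7

Independently keep each record with probability $\gamma$, and otherwise replace it with a uniformly random different value. Since $\gamma\ge1/q$, this mechanism is $\epsilon_0$-DP with $e^{\epsilon_0}=\gamma(q-1)/(1-\gamma)$.

The number of kept records is binomial with integer mean $\gamma n$. An integer mean of a binomial distribution is also a median [10]. So at least $\gamma n$ records are kept with probability at least $1/2$. Apply Theorem 3.6 with $\beta=1/2$. ∎

## B Proofs from Section 4

### Proof of Lemma 4.1

Let $X$ be the uniform input and $Y$ the release. Fix a set $I$ of $2k$ positions, and fix the records outside $I$. The $q^{2k}$ remaining datasets are pairwise within distance $2k$.

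For each hint value $j$ that occurs among them, choose a representative $y^j$. Summing (1) over those datasets $x$ that have hint $j$ gives
$$\sum_x\Pr[M_j(x)_I=x_I]\le e^{2\epsilon}\sum_x\Pr[M_j(y^j)_I=x_I]\le e^{2\epsilon}.$$
Hence $\Pr[Y_I=X_I]\le ce^{2\epsilon}q^{-2k}$.

Now choose $I$ uniformly at random. If $X$ and $Y$ agree in at least $\gamma n$ positions, they agree on $I$ with probability at least
$$\prod_{i=0}^{2k-1}\frac{\gamma n-i}{n-i}\ge(\gamma-2k/n)^{2k}.$$
Thus $\beta(\gamma-2k/n)^{2k}\le ce^{2\epsilon}q^{-2k}$. ∎

### Proof of Lemma 4.2

For $z\in\mathcal X^n$, put
$$f_z(x)=\Pr[M_{h(x)}(x)=z],\qquad F_z(y)=\max_{x:\,d(x,y)\le k}f_z(x).$$
Definition 2.1 gives $F_z(y)\le e^\epsilon\sum_j\Pr[M_j(y)=z]$. So $\sum_zF_z(y)\le ce^\epsilon$ for every $y$.

Fix $z$. Pair each $x$ within distance $r$ of $z$ with every $y$ obtained by changing exactly $k$ records on which $x$ agrees with $z$. Each such $x$ has at least $\binom{n-r}k(q-1)^k$ partners. Each $y$ has at most $\binom{r+k}k$ partners, because $x$ is recovered by restoring $k$ of the at most $r+k$ records in which $y$ differs from $z$.

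Every pair satisfies $f_z(x)\le F_z(y)$. Therefore
$$\binom{n-r}k(q-1)^k\sum_{x:\,d(x,z)\le r}f_z(x)\le\binom{r+k}k\sum_yF_z(y).$$
Summing over $z$ and dividing by $q^n$ gives
$$\beta\binom{n-r}k(q-1)^k\le ce^\epsilon\binom{r+k}k.$$
Since $n-r\ge r+k$, we have $\binom{n-r}k/\binom{r+k}k\ge\big((n-r)/(r+k)\big)^k$, and the lemma follows. ∎

### Proof of Corollary 4.3

For the first part, $\gamma-2k/n\ge\gamma/2$ and $1-\gamma\ge1/200$. Lemma 4.1 and Theorem 3.7 give
$$\frac1{2e^2}\left(\frac{\gamma q}2\right)^{2k}\le2^b\le2\kappa\,(200\gamma q)^{2k}.$$

For the second part, $(n-r)/(r+k)\ge n/(3r)$, $q-1\ge q/2$ and $1/q\le\gamma<1$. Lemma 4.2 and Theorem 3.7 give
$$\frac1{2e}\left(\frac{qn}{6r}\right)^k\le2^b\le2\kappa\left(\frac{qn}r\right)^{2k}.$$
Taking logarithms proves both parts. ∎

## C Proofs from Section 5

### Proof of Theorem 5.1

By Lemma 3.2, a scheme of size $c$ that always succeeds partitions $\mathcal X^n$ into at most $c$ safe sets. Under any $\mu$, one of them has mass at least $1/c$. This gives the lower bound.

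Single datasets are safe, so $p(R)>0$. By the minimax theorem for finite games, some random safe set contains each dataset with probability at least $p(R)$. As in the proof of Theorem 3.6, Theorem 3.4 and Lemma 3.2 give a deterministic $(0,k)$-scheme of size at most $\kappa/p(R)$ that always succeeds.

For the last assertion, fix $\mu$ and its scheme. By (1), the distribution of $M_j(x)$ is constant on each $2k$-component of $h^{-1}(j)$. Draw one answer from this distribution for each component. Let $G_j$ consist of the datasets in $h^{-1}(j)$ for which the drawn answer is valid.

Each $G_j$ is safe, and $\mathbb E\sum_j\mu(G_j)\ge\beta$. So some safe set has mass at least $\beta/c$. This holds for every $\mu$, and hence $p(R)\ge\beta/c$. ∎

### Proof of Theorem 5.2

Let $U$ be the set of datasets within distance $k$ of a fixed dataset, and put $a=\lfloor\log|U|\rfloor$. Since $|U|\ge2^k$ and $|U|\ge1+n(q-1)>nq/2$, we have $a\ge\max\{k,\ \log(nq)-2\}$.

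Assign to each dataset $x$ a nonzero vector $v(x)\in\mathbb F_2^a$, so that every nonzero vector occurs in $U$. Declare $\omega\in\mathbb F_2^a$ valid for $x$ if $\langle\omega,v(x)\rangle=1$. A uniformly random answer ignores the data and is valid with probability $1/2$.

Suppose a scheme of size $c<a$ always succeeds. The datasets in $U$ are pairwise within distance $2k$. By Lemma 3.2, those with hint $j$ have a common valid answer $\omega_j$.

There are fewer than $a$ such answers, so some nonzero vector is orthogonal to all of them. This vector equals $v(x)$ for some $x\in U$. Then $\omega_{h(x)}$ is not valid for $x$, a contradiction. ∎
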